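# Uplink–Downlink Duality for Gaussian Sources Holds for Two Users and Fails for Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper compares two source-channel problems on real Gaussian channels, with single-antenna users and one channel use per source sample. On the downlink, a base station broadcasts Gaussian sources with covariance $\Sigma$, one to each user. On the uplink, the users hold independent Gaussian sources, and the base station estimates them under the quadratic loss with matrix $\Sigma$. For two users and any number of base station antennas, the two links need the same total power at every total distortion, when optimized over all codes. The proof determines the full error covariance region of the two-user uplink, which hybrid coding attains. The duality also holds for any number of users when $\Sigma$ has rank one, and in two further single-antenna cases. It fails in general. For every $K\ge3$ there are $K$-user examples in which the ratio of uplink to downlink power is at least $K-1-\epsilon$, for any $\epsilon>0$.

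## I. Introduction

Soundararajan and Vishwanath [1] broadcast two Gaussian sources by adding a lattice dirty paper layer to an uncoded signal, and showed that this is optimal for independent sources. For correlated sources, uncoded transmission is optimal below a threshold [2], and hybrid coding attains the rest of the two-user single-antenna region [3]. Vector sources are treated in [4]. Sufficient conditions for uncoded optimality with more receivers are given in [5].

Each layer of such a code has a known uplink counterpart. Dirty paper coding is dual to successive decoding [6], [7], and a linear downlink code is dual to its transpose [8]. We ask whether the optimum over *all* source-channel codes obeys a duality of this kind.

The natural dual has independent sources, and the correlation moves into the distortion measure. Its receiver therefore computes linear functions of distributed data. For a single sum with equal gains and powers, uncoded transmission is known to be optimal [9]. Unequal gains and several antennas have mostly been studied within the class of linear codes [10], [11].

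Our results, for the model of Section II, are as follows.

1. For two users, we find every achievable uplink error covariance under individual power constraints (Theorem 5). We prove that the two links need the same total power (Theorem 8). Both results allow any number of base station antennas.
2. For any number of users and antennas, we find the least distortion for computing one linear function. This problem is dual to broadcasting one common source (Theorem 6).
3. With one antenna, duality holds when all users except the strongest want the same source. Under an eigenvalue condition on $\Sigma$, it also holds at low power (Theorem 7).
4. When the exceptional user is the weakest, duality can fail by a power factor approaching $K-1$ (Theorem 9).

Section II defines the two links. Section III proves outer bounds, Section IV gives the hybrid schemes and compares them with the bounds, and Section V concludes.

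## II. System Model

A base station with $r$ antennas serves $K$ users through nonzero vectors $h_k\in\mathbb R^r$. Put $H=[h_1,\dots,h_K]$ and $G=H^TH$, and fix a nonzero $K\times K$ matrix $\Sigma\succeq0$. Sources and noises are i.i.d. over time, the blocklength $n$ is arbitrary, and logarithms are natural.

*Downlink.* The base station observes $S\sim\mathcal N(0,\Sigma)$ and sends $X^n=f(S^n)$ with average power $P$. User $k$ receives
$$Y_k=h_k^TX+Z_k,\qquad Z_k\sim\mathcal N(0,1),$$
and estimates $S_k^n$ with per-letter mean squared error $D_k$. The total distortion is $D=\sum_kD_k$. Weighted sums are covered by rescaling the $S_k$. The model of [1] has $K=2$ and $r=1$, with noise variances $N_k=1/h_k^2$.

*Uplink.* The sources $T_k\sim\mathcal N(0,1)$ are independent. User $k$ sends $X_k^n=f_k(T_k^n)$ with average power $P_k$. The base station receives
$$Y=\sum_kh_kX_k+Z,\qquad Z\sim\mathcal N(0,I).$$
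Let $\Theta\preceq I$ be the time-averaged error covariance of its conditional mean estimate of $(T_1,\dots,T_K)$. We write $J=\Theta^{-1}$ throughout. The distortion is $D=\operatorname{tr}\Sigma\Theta$ and the power is $P=\sum_kP_k$. If $\Sigma=\sum_ja_ja_j^T$, then $D$ is the total error in the functions $a_j^TT$.

For $D>0$, let $P_d(D)$ and $P_u(D)$ be the infimal powers that achieve distortion $D$ on the two links. *Duality* means $P_d=P_u$.

Both functions are convex by time sharing, so they are determined by $\inf(D+\lambda P)$ for $\lambda>0$. Dividing $\Sigma$ by $\lambda$ reduces this to $\lambda=1$. We call $D+P$ the *cost* of a code, and denote the infimal costs by $L_d$ and $L_u$.

For $A\subseteq\{1,\dots,K\}$, let $J_A$ be the principal submatrix of $J$, and put
$$\kappa_A=\det\Big(I+\sum_{k\in A}P_kh_kh_k^T\Big).$$
We write $k{:}K$ for $\{k,\dots,K\}$. We use two results on private messages.

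**(F1)** [6], [7], [12]. The downlink capacity region with power $P$ consists of the nonnegative rates such that, for some powers with $\sum_kP_k\le P$,
$$\sum_{k\in A}R_k\le\tfrac12\log\kappa_A\quad\text{for all }A.$$
It is attained by time sharing dirty paper codes with one beam per user.

**(F2)** Marton's coding [13], [14], applied successively. On a memoryless broadcast channel, for any law of $(V_1,\dots,V_K,X)$ that meets the power constraint, the rates $[I(V_k;Y_k)-I(V_k;V_{k+1},\dots,V_K)]^+$ are achievable.

## III. Outer Bounds on the Distortion Regions

We begin with the cut-set bound and a genie bound for the uplink.

**Theorem 1.** *Every uplink code satisfies*
$$\det J_A\le\kappa_A\quad\text{for all }A. \tag{1}$$
*If $\nu_k>0$ and $\sum_k\nu_kh_kh_k^T\preceq I$, it also satisfies*
$$\Theta\succeq\operatorname{diag}\Big(\frac{\nu_k}{\nu_k+P_k}\Big). \tag{2}$$

*Proof.* We have $I(T_A^n;Y^n|T_{A^c}^n)\le\frac n2\log\kappa_A$. Given $Y^n$ and $T_{A^c}^n$, the estimation errors on $A^c$ are known. Regressing on them leaves an error on $A$ whose covariance is the Schur complement $J_A^{-1}$. The Gaussian entropy bound shows that the same information is at least $\frac n2\log\det J_A$. This proves (1).

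For (2), write $Z=Z_0+\sum_kh_kZ_k'$ with independent Gaussian terms and $\operatorname{Var}Z_k'=\nu_k$. Revealing $Z_0$ and every $X_k+Z_k'$ can only reduce $\Theta$. The sources are conditionally independent given these observations, so the new error covariance is diagonal. The point-to-point bound applies to each entry. ∎

The next theorem converts any downlink code into a matrix that satisfies a chain of uplink constraints. Adding noise to the sources is a device from [15], [4]. Using a source-channel code to construct a channel code follows the approach of [16].

**Theorem 2.** *Suppose a downlink code has distortion $D$ and power $P$. Let $M\succeq0$ with $\Sigma+M\succ0$. There exist $\Theta\succ0$ and powers with $\sum_kP_k\le P$ such that*
$$\operatorname{tr}(\Sigma+M)\Theta\le D+\operatorname{tr}M,\qquad \det J_{k:K}\le\kappa_{k:K}\quad\text{for all }k.$$

*Proof.* Let $V=S+W$, with $W\sim\mathcal N(0,M)$ independent. Define $\ell_k$ by
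$$\ell_k^TV=V_k-\mathbb E[V_k|V_{k+1},\dots,V_K],$$
and let $\sigma_k$ be the variance of this variable. Apply (F2) to blocks of $n$ channel uses, with auxiliaries $V_k^n$ and input $f(S^n)$. The rates
$$R_k=\tfrac1n\big[I(V_k^n;Y_k^n)-I(V_k^n;V_{k+1}^n,\dots,V_K^n)\big]^+$$
are achievable, so they satisfy (F1) for some powers $P_k$. User $k$ estimates $V_k$ with error $D_k+M_{kk}$. The rate distortion bound therefore gives $\sigma_ke^{-2R_k}\le D_k+M_{kk}$.

Take $\Theta=\sum_ke^{-2R_k}\ell_k\ell_k^T$. The trace inequality follows. The matrix $[\ell_1,\dots,\ell_K]$ is unit lower triangular, so the leading minors of $\Theta$ are products of the $e^{-2R_k}$. Hence
$$\det J_{k:K}=\exp\Big(2\sum_{j\ge k}R_j\Big)\le\kappa_{k:K}.\qquad∎$$

For $r=1$, order the users so that $N_1\le\dots\le N_K$, and put $N_0=0$. Define
$$\Pi(\Theta)=\sum_k(N_k-N_{k-1})(\det J_{k:K}-1),$$
$$P^*(D)=\min\{\Pi(\Theta):0\prec\Theta\preceq I,\ \operatorname{tr}\Sigma\Theta\le D\}. \tag{3}$$
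The function $\Pi$ is convex, because the Schur complement $J_{k:K}^{-1}$ is concave in $\Theta$. The minimum exists because $\Pi\to\infty$ as $\det\Theta\to0$.

**Corollary 1.** *If $r=1$, then $P_u\ge P^*$ and $P_d\ge P^*$.*

*Proof.* The constraints $\det J_{k:K}\le1+\sum_{j\ge k}P_j/N_j$ imply $\Pi(\Theta)\le\sum_kP_k$. This settles the uplink. For the downlink, Theorem 2 gives
$$L_d\ge\sup_{M\succ0}\ \inf_{\Theta\succ0}\big[\operatorname{tr}\Sigma\Theta+\Pi(\Theta)+\operatorname{tr}M(\Theta-I)\big].$$
The constraint $\Theta\preceq I$ is strictly feasible. By Lagrange duality, the right side equals $\min_{0\prec\Theta\preceq I}[\operatorname{tr}\Sigma\Theta+\Pi(\Theta)]$. Apply this to every positive multiple of $\Sigma$. ∎

Thus the noise added to the downlink sources is the Lagrange multiplier for the uplink constraint $\Theta\preceq I$. Our last bound is particular to the uplink.

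**Theorem 3.** *Let $r=1$ and $m=K-1\ge2$. Suppose an uplink code estimates $m^{-1/2}\sum_{k\le m}T_k$ with error $D_a$, and $T_K$ with error $D_b$. Put $\rho_k=P_k/N_k$ and $\bar\rho=\frac1m\sum_{k\le m}\rho_k$. For every integer $\tau\ge1$ and $\nu=m^\tau$,*
$$D_a\Big(1+\frac{\bar\rho}{\nu}\Big)\big[D_b(\nu+\rho_K)\big]^{1+1/\tau}\ge1. \tag{4}$$

*Proof.* Absorb the gains into the inputs and suppress the superscript $n$. Let $X_0=\sum_{k\le m}X_k$, and set
$$i_k(t)=\tfrac1nI(X_k;X_k+\sqrt tZ),\qquad f=\frac1m\sum_{k=1}^m i_k,\qquad g=i_0.$$
Reveal $T_K$ and split the noise equally among the other users, as in the proof of (2). Then
$$D_a\ge\frac1m\sum_{k\le m}e^{-2i_k(1/m)}\ge e^{-2f(1/m)}. \tag{5}$$

We compare $f$ and $g$ in two ways. First, $g(t)-f(t)$ is nonincreasing by data processing, since
$$g(t)-i_k(t)=\tfrac1nI(X_0-X_k;X_0+\sqrt tZ).$$
Second, let $\mathsf F$ denote Fisher information. Stam's inequality and de Bruijn's identity [17] give
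$$\mathsf F(X_0+\sqrt tZ)\le\frac1{m^2}\sum_{k\le m}\mathsf F(X_k+\sqrt{t/m}\,Z),\qquad \frac{d}{dt}h(X+\sqrt tZ)=\tfrac12\mathsf F(X+\sqrt tZ).$$
Hence $g(t)-f(t/m)$ is nonincreasing too. For $0\le j<\tau$ we obtain
$$f(1/m)-f(m^j)\le g(1)-g(m^{j+1}),\qquad f(m^j)-f(\nu)\le g(m^j)-g(\nu).$$
Adding these and averaging over $j$ gives
$$f(1/m)\le f(\nu)+(1+1/\tau)\,[g(1)-g(\nu)]. \tag{6}$$

Here $f(\nu)\le\frac12\log(1+\bar\rho/\nu)$ by concavity. To bound the last term, note that
$$\tfrac1nh(Y)=\tfrac12\log2\pi e+g(1)+\tfrac1nI(X_K;Y)\ge g(1)+\tfrac12\log\frac{2\pi e}{D_b},$$
whereas
$$\tfrac1nh(Y)\le\tfrac1nh(X_0+X_K+\sqrt\nu Z)\le g(\nu)+\tfrac12\log2\pi e(\nu+\rho_K).$$
So $g(1)-g(\nu)\le\frac12\log[D_b(\nu+\rho_K)]$. Substitution into (6) and (5) proves (4). ∎

## IV. Achievable Distortion Regions

We first show that an uplink hybrid code can be transposed. The uplink scheme sends quantization errors uncoded, as in [18], [19]. The downlink scheme combines an uncoded layer with dirty paper and Wyner–Ziv coding, as in [1], [4].

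Choose gains $B=\operatorname{diag}(b_k)$ and digital powers $q_k\ge0$, and put $\Omega=I+HB^2H^T$. Let the rates $R_k\ge0$ satisfy
$$\sum_{k\in A}R_k\le\frac12\log\frac{\det(\Omega+\sum_{k\in A}q_kh_kh_k^T)}{\det\Omega}\quad\text{for all }A. \tag{7}$$
Define
$$\Theta_b=(I+BGB)^{-1},\qquad E=\operatorname{diag}(e^{-R_k}),\qquad \Theta=E\Theta_bE. \tag{8}$$

**Theorem 4.** *The uplink approaches error covariance at most $\Theta$ with powers $P_k=b_k^2+q_k$. Moreover, $P_d(\operatorname{tr}\Sigma\Theta)\le\sum_kP_k$.*

*Proof.* Positive rates are backed off by an arbitrarily small amount. Estimates are clipped to a ball of radius $O(\sqrt n)$, so decoding errors of vanishing probability do not affect the distortion. Shared randomness is removed by time sharing finitely many of its realizations.

*Uplink.* User $k$ applies an asymptotically optimal quantizer of rate $R_k$, rotated uniformly at random. Let $U_k^n$ be $e^{R_k}$ times its quantization error. These vectors are independent and isotropic, and $\|U_k^n\|^2/n\to1$ in mean. The user sends $b_kU_k^n$ plus a Gaussian codeword of power $q_k$ that carries the quantizer index.

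The noise $HBU+Z$ is independent of the channel codebooks, and its empirical covariance tends to $\Omega$. The Gaussian information density depends only on empirical second moments. A decoder that tests these moments therefore achieves (7), as in [20]. After the codewords are subtracted, linear estimation of $U$ has limiting error covariance $\Theta_b$. The error in $T$ is then $E\Theta_bE$.

*Downlink.* Put $\tilde S=ES$, $\tilde\Sigma=E\Sigma E$ and $F=HB\Theta_b$, and send
$$X=F\tilde S+X_{\rm dig}.$$
Apply (F1) to the vectors $\Omega^{-1/2}h_k$. The digital signal can carry the rates $R_k$ with an average covariance $Q$ such that $\operatorname{tr}\Omega Q\le\sum_kq_k$. The analog signal is one more known interference. We use dithered lattice dirty paper codes [21], which make $X_{\rm dig}$ independent of the sources and the messages.

User $k$ first estimates $\tilde S_k$ by $b_kY_k$. Since $BH^TF=I-\Theta_b$, the vector of errors is $\Theta_b\tilde S-BH^TX_{\rm dig}-BZ$. Its mean squares $\delta_k$ satisfy
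$$\sum_k\delta_k=\operatorname{tr}\tilde\Sigma\Theta_b^2+\operatorname{tr}(\Omega-I)Q+\sum_kb_k^2.$$
This gives an estimate of $S_k$ with error $e^{2R_k}\delta_k$.

Let the digital message be a dithered lattice Wyner–Ziv description of $S_k^n$. At rate $R_k$, such a code multiplies the error by $e^{-2R_k}$, provided the error sequence is independent of the code and its normalized energy concentrates [22], [23]. Both conditions hold here, so $D_k=\delta_k$.

Since $F^TF=\Theta_b-\Theta_b^2$, the power is $\operatorname{tr}\tilde\Sigma(\Theta_b-\Theta_b^2)+\operatorname{tr}Q$. The cost is therefore
$$\operatorname{tr}\tilde\Sigma\Theta_b+\sum_kb_k^2+\operatorname{tr}\Omega Q\le\operatorname{tr}\Sigma\Theta+\sum_kP_k.$$
This holds for every positive multiple of $\Sigma$. Convexity of $P_d$ completes the proof. ∎

### A. Two Independent Sources on the Uplink

Call $\Theta\succ0$ achievable if, for every $\epsilon>0$, some code meets the power constraints with error covariance at most $\Theta+\epsilon I$. For $K=2$ put
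$$c_k=1+P_kG_{kk},\qquad \Gamma=\sqrt{P_1P_2}\,|G_{12}|,\qquad \kappa(P_1,P_2)=c_1c_2-\Gamma^2.$$

**Theorem 5.** *Let $K=2$ and let $r$ be arbitrary. Then $\Theta$ is achievable with powers $P_1,P_2$ if and only if*
$$J_{11}\le c_1,\qquad J_{22}\le c_2,\qquad \det J\le\kappa(P_1,P_2), \tag{9}$$
$$|J_{12}|\le\Gamma+\sqrt{(c_1-J_{11})(c_2-J_{22})}. \tag{10}$$

*Proof.* Conditions (9) follow from (1). The condition on $\nu$ in Theorem 1 is equivalent to $\operatorname{diag}(1/\nu_k)\succeq G$. For $t>0$ take $1/\nu_1=G_{11}+t|G_{12}|$ and $1/\nu_2=G_{22}+|G_{12}|/t$. Then (2) implies
$$J_{12}^2\le(c_1-J_{11}+tP_1|G_{12}|)(c_2-J_{22}+P_2|G_{12}|/t).$$
The infimum over $t$ gives (10).

For achievability, change signs so that $G_{12}\ge0$ and $\gamma=J_{12}\ge0$. Uncoded transmission at full power has inverse error covariance
$$\begin{pmatrix}c_1&\Gamma\\ \Gamma&c_2\end{pmatrix}.$$
If $\gamma\ge\Gamma$, this matrix dominates $J$ by (10).

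Suppose $\gamma<\Gamma$. Increase the diagonal of $J$ toward $(c_1,c_2)$ until its determinant is $\kappa(P_1,P_2)$. Call the new entries $\alpha_1,\alpha_2$. Both exceed $1$, because $\kappa(P_1,P_2)>\max(c_1,c_2)$. With $\eta=G_{12}^2/(G_{11}G_{22})\in(0,1]$, we have
$$\eta(\alpha_1-1)(\alpha_2-1)\ge\eta\big[(c_1-1)(c_2-1)-(\Gamma^2-\gamma^2)\big]\ge\gamma^2.$$
It follows that the set
$$\mathcal C=\{(j_1,j_2):1\le j_k\le\alpha_k,\ \eta(\alpha_1-j_1)(\alpha_2-j_2)=\gamma^2\}$$
is connected. It contains a point with $j_1=1$ and a point with $j_2=1$.

At each point of $\mathcal C$ put
$$e^{2R_k}=j_k,\qquad p_k=\frac{\alpha_k/j_k-1}{G_{kk}}\le P_k,\qquad b_k=\sqrt{p_k},\qquad q_k=P_k-p_k.$$
Then (8) gives the required matrix. Its determinant shows that the sum-rate constraint in (7) holds with equality. The two remaining constraints are
$$j_1\le\frac{\kappa(P_1,p_2)}{\kappa(p_1,p_2)},\qquad j_2\le\frac{\kappa(p_1,P_2)}{\kappa(p_1,p_2)}.$$
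The first holds where $j_1=1$, and the second holds where $j_2=1$. At every point at least one holds, because
$$\kappa(P_1,p_2)\kappa(p_1,P_2)-\kappa(P_1,P_2)\kappa(p_1,p_2)=q_1q_2G_{12}^2\ge0.$$
Two nonempty closed sets that cover a connected set must meet. At a common point, Theorem 4 applies. ∎

When $\det J=\kappa(P_1,P_2)$ and $0<|J_{12}|<\Gamma$, neither separate coding nor uncoded transmission attains $J$.

### B. A Common Source

**Theorem 6.** *Let $\Sigma=aa^T$, with $K$ and $r$ arbitrary. With powers $P_1,\dots,P_K$, the least uplink distortion is*
$$\min_{Q\succeq0}\ \operatorname{tr}Q+\sum_k\Big(|a_k|-\sqrt{P_k\,h_k^TQh_k}\Big)_+^2. \tag{11}$$
*A linear code of blocklength $2^r$ attains it. Moreover, $P_d=P_u$.*

*Proof.* By (2), the distortion is at least the supremum of $\sum_ka_k^2\nu_k/(\nu_k+P_k)$ subject to $\sum_k\nu_kh_kh_k^T\preceq I$. This concave program is strictly feasible. Its dual is (11), since
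$$\sup_{\nu>0}\Big[\frac{a^2\nu}{\nu+P}-\nu z\Big]=(|a|-\sqrt{Pz})_+^2.$$

For achievability we use a real orthogonal design [24]. Orthogonal designs play a related role in multicast beamforming [25]. Let
$$O_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(r-i)},\qquad 1\le i\le r.$$
These matrices are symmetric, and $O_iO_j+O_jO_i=2\delta_{ij}I$. Write $Q=\sum_iw_iw_i^T$ and $s_k^2=h_k^TQh_k$. Then $C_k=\sum_i(w_i^Th_k)O_i$ satisfies $C_k^2=s_k^2I$.

User $k$ sends $b_kC_kT_k^n/s_k$, or zero if $s_k=0$. The receiver outputs $\sum_iO_i(w_i^TY)^n$, with distortion
$$\operatorname{tr}Q+\sum_k(a_k-b_ks_k)^2.$$
Minimizing over $b_k^2\le P_k$ gives (11). Adding $\sum_kb_k^2$ and minimizing over all $b$ gives
$$L_u=\min_{Q\succeq0}\ \operatorname{tr}Q+\sum_k\frac{a_k^2}{1+h_k^TQh_k}.$$

On the downlink, $S=aS_0$ with $S_0$ standard Gaussian. A code with average input second moment $Q$ has $D_k\ge a_k^2/(1+h_k^TQh_k)$. Sending $O_iS_0^n$ along each beam $w_i$ attains all these bounds. Hence $L_d=L_u$. ∎

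The block code can be much better than a single receive beam. Take $K$ unit vectors equally spaced on a half circle, with $a_k=1$ and $P_k=p$. The choice $Q=I/p$ gives distortion $2/p$. Every single beam gives at least $1/(1+p\sin^2(\pi/2K))$.

### C. Correlated Sources and One Antenna

**Theorem 7.** *Let $r=1$ and $N_1\le\dots\le N_K$. Then $P_d(D)=P_u(D)=P^*(D)$ in each of the following cases.*

*(a) The sources $S_2,\dots,S_K$ are multiples of one random variable. The source $S_1$ and the distortion $D$ are arbitrary.*

*(b) The largest eigenvalue of $N^{-1/2}\Sigma N^{-1/2}$ is simple, where $N=\operatorname{diag}(N_k)$, and $D$ is sufficiently close to $\operatorname{tr}\Sigma$.*

*Proof.* It suffices to find a minimizer of (3) with $J_{2:K}=I+uu^T$. Indeed, $J\succeq I$ then implies
$$J=\operatorname{diag}(j,1,\dots,1)+\begin{pmatrix}\zeta\\u\end{pmatrix}\begin{pmatrix}\zeta\\u\end{pmatrix}^{T}$$
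for some $\zeta$ and some $j\ge1$. In Theorem 4, let only user 1 send a digital layer, with
$$e^{2R_1}=j,\qquad b_1h_1=\zeta/\sqrt j,\qquad (b_kh_k)_{k\ge2}=u,\qquad q_1h_1^2=(j-1)\Omega.$$
This gives $J$, and $\det J_{k:K}=\kappa_{k:K}$ for every $k$. Its total power is therefore $\Pi(\Theta)$, which meets Corollary 1 on both links.

In case (a), write $(S_2,\dots,S_K)^T=aS_0$ with $S_0$ of unit variance. Write a minimizer as
$$\Theta=\theta\begin{pmatrix}1\\ \ell\end{pmatrix}\begin{pmatrix}1\\ \ell\end{pmatrix}^{T}+\begin{pmatrix}0&0\\0&I-W\end{pmatrix},\qquad I-W=J_{2:K}^{-1}.$$
The constraint $\Theta\preceq I$ says that $\theta\le1$, $W\succeq0$ and $\theta\ell\ell^T\preceq(1-\theta)W$. The distortion depends only on $\theta$, $a^T\ell$ and $a^TWa$.

Let $v=Wa/\sqrt{a^TWa}$. Replace $W$ by $vv^T$ and $\ell$ by $(a^T\ell/a^Tv)v$. If $a^TWa=0$, replace both by zero. The constraint and the distortion are preserved. Since $vv^T\preceq W$, no minor in $\Pi$ increases. The new minimizer has the required form.

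In case (b), the minimizers tend to $I$ as $D\uparrow\operatorname{tr}\Sigma$. The optimality conditions give $\mu\ge0$ such that
$$M=-\nabla\Pi(\Theta)-\mu\Sigma\succeq0,\qquad M(I-\Theta)=0.$$
Since $-\nabla\Pi(I)=N$, the eigenvalues of $N^{-1/2}MN^{-1/2}$ are $1-\mu\lambda_i+o(1)$, where $\lambda_1>\lambda_2\ge\cdots$ are the eigenvalues in (b). The smallest is zero because $\Theta\ne I$. All the others are therefore eventually positive. Thus $I-\Theta$ and $J-I$ have rank one. ∎

### D. Two Correlated Sources and Any Number of Antennas

**Theorem 8.** *If $K=2$, then $P_d=P_u$ for every $\Sigma$, $r$ and $H$.*

*Proof.* Theorems 4 and 5 give $P_d\le P_u$. We prove the reverse inequality.

*Step 1: reductions.* Singular $\Sigma$ is covered by Theorem 6. Singular $G$ reduces to one antenna and is covered by Theorem 7(a).

On positive definite pairs $(\Sigma,G)$, both $L_d$ and $L_u$ are continuous. They are monotone in $G$, scaling $G$ amounts to scaling the power, and a small change in $\Sigma$ changes the root distortion uniformly little. We may therefore assume $\Sigma_{12}G_{12}\ne0$.

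Fix $D<\operatorname{tr}\Sigma$ and an optimal uplink point $(\Theta,P_1,P_2)$. Its power is nonzero. After scaling $\Sigma$, it minimizes the cost, and it suffices to prove $L_d\ge L_u$. For $k=1,2$, consider the convex program
$$L_k=\inf\{\operatorname{tr}\Sigma\Theta+P_1+P_2:\ \Theta\succ0,\ P_1,P_2\ge0,\ \det J\le\kappa(P_1,P_2),\ J_{kk}\le c_k\}.$$
Theorem 2, with $M=0$ and both orderings of the users, gives
$$L_d\ge\max(L_1,L_2). \tag{12}$$

Suppose $|J_{12}|<\Gamma$ at the optimum. Then (10) is slack. At least one diagonal constraint in (9) is also slack, since otherwise $\det J>\kappa(P_1,P_2)$. The optimum is thus a local minimum, and hence a global minimum, of one of the two programs. Inequality (12) finishes this case. Otherwise, the proof of Theorem 5 shows that an uncoded scheme is optimal.

*Step 2: the uncoded optimum.* Now $\Theta=(I+BGB)^{-1}$, and stationarity of the cost in $b$ gives
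$$b_k=(\Theta\Sigma\Theta BG)_{kk}. \tag{13}$$
If exactly one gain were zero, (13) would force $\Sigma_{12}G_{12}=0$. So both gains are nonzero. Change the sign of one source, if needed, so that $\Theta_{12}<0$.

Put $C=G^{-1}$. The least downlink power that produces a pair $x$ of noiseless received signals is $x^TCx$. The transposed linear code of Theorem 4 has cost $L_u$, and its pair $\xi$ satisfies
$$(C+B^2)\xi=BS,\qquad \Theta=I-B(C+B^2)^{-1}B. \tag{14}$$
Its error vector is $e=\Theta S-BZ$, so $\mathbb E[eS^T]=\Theta\Sigma$. Equation (13) says exactly that $\mathbb E[e_kY_k]=0$. Thus $b_kY_k$ is the conditional mean, and $D_k=(\Theta\Sigma)_{kk}>0$.

Let $g_k=((C+B^2)^{-1})_{kk}$, so that $b_k^2g_k=1-\Theta_{kk}$. Multiplying (13) by $b_k$ gives
$$b_k^2(1-g_kD_k)=-\Theta_{12}(\Theta\Sigma)_{kl},\qquad l\ne k. \tag{15}$$
By (7) and (8), adding a small digital rate $R$ for uplink user $k$ changes the cost by $2R(1/g_k-D_k)+o(R)$. Optimality and (15) show that both off-diagonal entries of $\Theta\Sigma$ are nonnegative.

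*Step 3: deforming the problem.* Write $S_1=S^\parallel+S^\perp$, where $S^\parallel=\omega\xi_1$ is the projection of $S_1$ on $\xi_1$. Let $v=\mathbb E\xi_1^2$, so that $b_1=\omega v/(1+v)$. We have $S^\perp\ne0$. Otherwise $(\Theta S)_1=S_1-b_1\xi_1$ would be a multiple of $S_1$, forcing $\Theta_{12}=0$.

For $0<s\le1$ put
$$S_1(s)=\sqrt s\,S^\parallel+\frac{S^\perp}{\sqrt s},\qquad b_1(s)=\sqrt s\,b_1,\qquad C_{11}(s)=C_{11}-(1-s)\frac{b_1^2}{v}.$$
Leave $S_2$, $b_2$, $\xi$ and the other entries of $C$ unchanged. Substitution shows that the first equation of (14) persists. We define $\Theta(s)$ by the second. The decoders remain conditional means, so (13) and (15) persist while $C(s)\succ0$. Also $\Theta_{12}=b_1b_2C_{12}/\det(C+B^2)$ stays negative.

Decrease $s$ from $1$, and stop when either $C(s)$ becomes singular or an off-diagonal entry of $\Theta\Sigma$ vanishes. The process stops at some $s>0$. Indeed, until it stops, (15) gives
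$$\frac{\operatorname{Var}S^\perp}{s}\le D_1(s)\le\frac1{g_1(s)}\le C_{11}+b_1^2.$$

At the stopping point $C(s)$ is nonsingular. If it were singular, we would have $\Theta=ww^T$ with $w_1w_2<0$. The entries in the first column of $\Theta\Sigma$ would then have opposite signs or both vanish. But the first is positive and the second is nonnegative.

*Step 4: optimality in the deformed problem.* All quantities in this step are taken at the stopping point. By symmetry of (12), assume $(\Theta\Sigma)_{12}=0$, and let $\mu=(\Theta\Sigma)_{11}>0$. The symmetric matrix $\Theta\Sigma\Theta-\mu\Theta$ has zero first row, so it equals $\operatorname{diag}(0,\lambda)$. Since $(\Theta\Sigma)_{21}=\lambda J_{12}$ and $J_{12}>0$, we have $\lambda\ge0$.

Consider the convex function of $(\Theta,P_1,P_2)$
$$\operatorname{tr}\Sigma\Theta+P_1+P_2+\mu\log\frac{\det J}{\kappa(P_1,P_2)}+\lambda(J_{22}-c_2).$$
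Its gradient in $\Theta$ vanishes at our point. The last two terms vanish on every uncoded scheme, so (13) and $b_k\ne0$ make its gradient in the powers vanish as well. Our point therefore solves the program $L_2$. By (12), the linear code is optimal for the deformed downlink.

*Step 5: returning to the original problem.* The two source pairs are invertible linear transforms of each other, so any encoder serves both problems. For an arbitrary encoder, let $\mathsf m(U)$ be the minimum per-letter error of user 1 in estimating a linear form $U$ of the source. Let $v'$ be the signal power that this user receives. Use the identity
$$(x+y)^2=\Big(\sqrt s\,x+\frac y{\sqrt s}\Big)^2+(1-s)x^2-\Big(\frac1s-1\Big)y^2$$
on the errors in $S^\parallel$ and $S^\perp$. It gives
$$\text{original cost}=\text{deformed cost}+(1-s)\Big[\mathsf m(S^\parallel)+\frac{b_1^2v'}{v}\Big]-\Big(\frac1s-1\Big)\mathsf m(S^\perp).$$

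The linear code minimizes the first term by Step 4. The bracket is at least $\omega^2v/(1+v')+b_1^2v'/v$. This is smallest at $v'=v$, and the linear code attains that value. Finally, $\mathsf m(S^\perp)\le\operatorname{Var}S^\perp$, with equality for the linear code. So the linear code is optimal for the original downlink, and $L_d=L_u$. ∎

### E. Three or More Users

In Theorem 7(a), the user who wants a different source is the strongest. We now make that user the weakest.

**Theorem 9.** *For every $K\ge3$ and $\epsilon>0$, there are a single-antenna channel, a matrix $\Sigma$ of rank two and a distortion $D$ such that*
$$P_u(D)\ge(K-1-\epsilon)P_d(D),\qquad P_d(D)>0.$$

*Proof.* Let $m=K-1$, let $\tau$ be a large integer, and put $\nu=m^\tau$. Take $N_1=\dots=N_m=1$ and $N_K=\tau^2$. Let $S_1=\dots=S_m$ have variance $\tau^3/m$, and let $S_K$ be independent of them with variance $\nu/\tau^2$. Set $D=2$, which is less than $\operatorname{tr}\Sigma$.

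On the downlink, use the hybrid scheme of [1]. Send $S_K$ uncoded, and send the shared source in a lattice layer of power $\tau^3-1$. The $m$ strong users all decode this one layer, and together they contribute distortion $1$. With total power $P$, user $K$ contributes
$$\frac{\nu}{\tau^2}\cdot\frac{\tau^3-1+\tau^2}{P+\tau^2}.$$
Hence $P_d(2)\le(\tau+1)\nu$.

On the uplink, in the notation of Theorem 3,
$$\tau^3D_a+\frac{\nu}{\tau^2}D_b\le2,\qquad P=m\bar\rho+\tau^2\rho_K.$$
The first relation gives $D_aD_b\le1/(\tau\nu)$ and $D_b\le2\tau^2/\nu$. Either $P>m\tau\nu$, or $\rho_K\le m\nu/\tau$. In the second case, (4) gives
$$1\le\frac1\tau\Big(1+\frac{\bar\rho}{\nu}\Big)\Big(1+\frac m\tau\Big)\Big[2\tau^2\Big(1+\frac m\tau\Big)\Big]^{1/\tau}.$$
Thus $\bar\rho\ge(1-o(1))\tau\nu$ as $\tau\to\infty$. In either case $P\ge(1-o(1))m\tau\nu$, which proves the theorem. ∎

## V. Conclusions

On real channels with matched bandwidth, broadcasting two correlated Gaussian sources to single-antenna users needs exactly the power required to compute the corresponding linear functions on the reverse link. The same holds for any number of users with a common source, and in the single-antenna cases of Theorem 7. Theorem 9 shows that no general duality exists beyond two users. In its example, one coded layer serves all the strong users on the downlink, while on the uplink they need on average the whole downlink power each. We have not determined the largest power ratio for $K\ge3$, or whether the downlink can ever need more power than the uplink.
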